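# The Number of Limits of Iterated Weighted Least Squares for the Partially Linear Varying Coefficient Model with Random Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

The partially linear varying coefficient model with a random intercept is often fitted by alternating moment estimation of the variance components with weighted least squares. This paper asks how many limits that iteration can have. The data are balanced, with $n$ subjects and $m\ge2$ visits, and the least squares step is unpenalized. When the within-subject and between-subject residual sums of squares are positive, a sharp finite sample bound on the number of limits is proved in terms of the Hausman statistic.

Now let the model be correctly specified, with finite fourth moments, negligible spline bias and $d\sim cn$ coefficients, where $c<1$. For each $J$ there is an explicit threshold $c_{m,J}$. Below it, every design has at most $J$ stable limits with probability tending to one. Above it, some varying coefficient design has more. For two visits, $c_{2,J}=2J/(2J+1)$. A second sharp threshold, $1-(2m-1)^{-2}$, decides whether all limits stay within a universal factor of the true weight.

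## 1. Introduction

Varying coefficient models [1] allow regression effects to change with an index such as time, and a random intercept is the simplest way to adapt them to repeated measurements. For the partially linear version, Li [2] expands the coefficient functions in B-splines and alternates two steps until convergence. One step estimates the variance components from residual moments. The other solves a weighted estimating equation with the SCAD penalty [3].

Does this recipe define a single estimator, and if not, how many? The question arises even without the penalty, and that is the case solved here. Fixed-dimensional asymptotics do not settle it, because splines use many coefficients. The simulation in [2], for example, fits ten functions and ten constants to 50 subjects.

The unpenalized iteration is coordinate ascent on the Gaussian likelihood [4], and Breusch [5] showed that its weights move monotonically. The textbook [6, Section 2.4], citing Maddala [7], reports that this likelihood has at most two maxima. Complex solutions of variance component likelihood equations are counted in [8], and multiple maxima of restricted likelihoods are studied in [9]. For consistency and normality with a growing number of fixed effects, see [10].

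The closest results concern the Behrens–Fisher problem, which has the same algebraic form. In dimension $d$ its likelihood equations have $2d+1$ complex solutions [11]. For a true model of fixed dimension, the probability of several real solutions tends to zero; see [11]–[13]. To my knowledge, earlier work gives neither a sharp dimension-free bound for each number of real solutions, nor the dimension at which several solutions can persist under the true model.

This article provides both for balanced data. Theorem 1 bounds the number of limits through the Hausman statistic [14], assuming only that two residual sums of squares are positive. Under a correct model with $d/n\to c<1$, Theorem 2 finds the exact ratio at which each additional limit becomes possible. Theorem 3 finds the ratio beyond which the iteration can miss an arbitrarily large random effect. The bound of two maxima fails as soon as there are two covariates.

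Section 2 describes the iteration and states the results. Section 3 gives a check for uniqueness and explains what carries over to the SCAD penalty. Section 4 contains two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Iteration and Its Limits

### 2.1. Model and Estimating Equations

Consider

$$Y_{ij}=X_{ij}^{\mathrm T}\beta+Z_{ij}^{\mathrm T}\theta(U_{ij})+v_i+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m, \tag{1}$$

where $m\ge2$, and put $\kappa=1/m$. Expanding $\theta$ in B-splines gives an $nm\times d$ design matrix $D$ and a coefficient vector $\alpha$. Let $P$ be the projection that replaces each observation by its subject mean. The within-subject and between-subject sums of squares are

$$W(\alpha)=\|(I-P)(Y-D\alpha)\|^2,\qquad B(\alpha)=\|P(Y-D\alpha)\|^2 .$$

Write $S_W=\min W$ and $S_B=\min B$.

Given residuals $r_{ij}$, the moment estimators are

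$$\hat\sigma_v^2=\frac{1}{nm(m-1)}\sum_i\sum_{j\ne k}r_{ij}r_{ik},\qquad \hat\sigma_\varepsilon^2=\frac1{nm}\sum_{i,j}r_{ij}^2-\hat\sigma_v^2 .$$

(The first divisor is misprinted as $nm(nm-1)$ in [2].) Equivalently, $\hat\sigma_\varepsilon^2=W/\{n(m-1)\}$ and $\hat\sigma_\varepsilon^2+m\hat\sigma_v^2=B/n$.

Weighted least squares depends on the variance components only through the weight $\phi=\sigma_\varepsilon^2/(\sigma_\varepsilon^2+m\sigma_v^2)$. It returns a minimizer $\alpha_\phi$ of $W+\phi B$, whose residual vector is unique. One cycle of the algorithm is therefore

$$\phi\longmapsto T(\phi)=\frac{W(\alpha_\phi)}{(m-1)B(\alpha_\phi)} . \tag{2}$$

The usual start is working independence, $\phi=1$. Values $\phi>1$ correspond to $\hat\sigma_v^2<0$.

A fixed point is called *stable* if it attracts all starting values in a neighbourhood. With $S(\phi)=\min(W+\phi B)$, the Gaussian profile log likelihood is $-\frac{nm}2\log\{\phi^{-\kappa}S(\phi)\}$ plus a constant. The following facts are essentially known [5] [11].

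**Proposition 1.** *Suppose that $S_W,S_B>0$. Then $T$ has at most $2d+1$ fixed points, and every orbit converges monotonically to one of them. The fixed points are the stationary points of the profile likelihood, and the stable ones are its local maxima.*

### 2.2. A Sharp Finite Sample Bound

For working values $a,b>0$ of $\sigma_\varepsilon^2$ and $\sigma_\varepsilon^2+m\sigma_v^2$, define

$$H(a,b)=\min_\alpha\left\{\frac{W(\alpha)}a+\frac{B(\alpha)}b\right\}-\frac{S_W}a-\frac{S_B}b . \tag{3}$$

If the minimizers of $W$ and of $B$ are unique and $\delta$ is their difference, then

$$H(a,b)=\delta^{\mathrm T}\left[a\{D^{\mathrm T}(I-P)D\}^{-1}+b(D^{\mathrm T}PD)^{-1}\right]^{-1}\delta .$$

This is the Hausman statistic in its within-between form [14].

The critical values come from a quadrature rule. For $J\ge1$, there are unique nodes $0=\xi_0<\xi_1<\dots<\xi_{J+1}=1$ and positive weights $\omega_0,\dots,\omega_{J+1}$ that integrate all polynomials of degree at most $2J+1$ exactly against the $\mathrm{Beta}(1-\kappa,\kappa)$ law. This is the Gauss–Lobatto rule [15]. Put

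$$\Psi_J(u_W,u_B)=\sum_{j=1}^J\omega_j\left\{\frac{\omega_{J+1}\xi_j}{u_W}+\frac{\omega_0(1-\xi_j)}{u_B}\right\}^{-1}. \tag{4}$$

This function increases in each argument and is homogeneous of degree one.

**Theorem 1.** *Let $m\ge2$ and $J\ge1$.*

*i) For any $D$ and $Y$ with $S_W,S_B>0$, suppose that*

$$H(a,b)\le\Psi_J(S_W/a,\ S_B/b) \tag{5}$$

*for some $a,b>0$. Then $T$ has at most $2J-1$ fixed points, of which at most $J$ are stable.*

*ii) Prescribe any positive $a,b,S_W,S_B,\eta$ and any $n\ge J+1$. There are $D$ and $Y$ with these sums of squares, $d=J$, exactly $J+1$ stable fixed points, and $H(a,b)<\Psi_J(S_W/a,S_B/b)+\eta$.*

For $J=1$ the interior node is $(2m-1)/(3m)$, and

$$\frac1{\Psi_1(u_W,u_B)}=\frac{(2m-1)^3}{27m^2\,u_W}+\frac{(m+1)^3}{27m^2(m-1)\,u_B}. \tag{6}$$

For $m=2$ the Beta law is the arcsine law. Its interior weights are $1/(J+1)$ and its end weights are half as large, so $\Psi_J(u,u)=2Ju$. With two visits, the number of stable limits is therefore at most

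$$\max\left\{1,\ \left\lceil \frac{H(S_W/n,\ S_B/n)}{2n}\right\rceil\right\}. \tag{7}$$

### 2.3. Asymptotic Properties under the True Model

The following conditions are used.

(C1) The number $m\ge2$ is fixed, the designs are nonrandom, and $d/n\to c\in[0,1)$.

(C2) The $v_i$ and the $\varepsilon_{ij}$ are two independent i.i.d. families with fixed laws, mean zero and finite fourth moments. Their variances are $\sigma_v^2\ge0$ and $\sigma_\varepsilon^2>0$.

(C3) $\min_\alpha\|EY-D\alpha\|^2=o(n)$.

Condition (C3) holds if $Z$ is bounded, $\theta$ is a fixed continuous function and the knot spacing tends to zero. No condition is placed on the eigenvalues or leverages of $D$.

The function $c\mapsto\Psi_J(m-1-c,1-c)$ is positive on $[0,1)$ and decreases to zero. Let $c_{m,J}$ be the unique root in $(0,1)$ of

$$\Psi_J(m-1-c,\ 1-c)=c. \tag{8}$$

In particular, $c_{2,J}=2J/(2J+1)$.

**Theorem 2.** *The thresholds $c_{m,J}$ increase strictly to 1 as $J\to\infty$.*

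*i) Under (C1)–(C3) with $c<c_{m,J}$, with probability tending to one, $T$ has at most $2J-1$ fixed points and at most $J$ stable ones. In particular, if $c<c_{m,1}$, all starting values lead to the same limit.*

*ii) Let $c_{m,J}<c<1$, and fix any laws as in (C2). There is a sequence of models (1) with one varying coefficient, satisfying (C1)–(C3), for which $T$ has at least $J+1$ stable fixed points with probability tending to one. If $\sigma_v^2/\sigma_\varepsilon^2$ exceeds a constant depending on $(m,J,c)$, these $J+1$ points can all be taken to have $\hat\sigma_v^2>0$.*

With two visits, a second stable limit thus becomes possible at $d/n=2/3$, a third at $4/5$, and a fourth at $6/7$.

The next theorem locates the limits relative to the true weight $\phi_0=\sigma_\varepsilon^2/(\sigma_\varepsilon^2+m\sigma_v^2)$.

**Theorem 3.** *Let $\bar c_m=1-(2m-1)^{-2}$.*

*i) Under (C1)–(C3) with $c<\bar c_m$, there is a constant $C$, depending only on $(m,c)$, such that with probability tending to one every fixed point lies in $[\phi_0/C,\ C\phi_0]$.*

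*ii) If $\bar c_m<c<1$, there is one sequence of varying coefficient designs and means, satisfying (C1) and (C3), with the following property. For all laws in (C2), however large $\sigma_v^2$ is, with probability tending to one the iteration started at $\phi=1$ gives $\hat\sigma_v^2<0$ at every cycle and in the limit.*

## 3. Practical Computational Issues

Theorem 1 gives a check that needs three least squares fits and no iteration.

**Step 1.** Compute $S_W$ and $S_B$. If either is zero, the check does not apply.

**Step 2.** Compute $H=H(a,b)$ with $a=S_W/\{n(m-1)\}$ and $b=S_B/n$.

**Step 3.** If

$$\frac Hn\le\Psi_1(m-1,1)=\frac{3m(m-1)}{m^2-m+1}, \tag{9}$$

then every start leads to the same limit, which maximizes the profile likelihood globally. Otherwise, the least $J$ with $H/n\le\Psi_J(m-1,1)$ bounds the number of stable limits.

The check is valid whether or not model (1) is correct. Table 1 lists the constants.

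**Table 1.** Constants obtained from (6), (8) and (9).

| $m$ | Bound in (9) | $c_{m,1}$ | $\bar c_m$ |
|---|---|---|---|
| 2 | 2 | 2/3 | 8/9 |
| 3 | 18/7 | 0.829 | 24/25 |
| 4 | 36/13 | 0.875 | 48/49 |

**Remark 1.** The SCAD derivative vanishes on a block of coefficients whose norm exceeds $3.7$ times its tuning parameter. Consider a fixed point of the penalized equations of [2] at which every retained block is this large. It is a fixed point of (2) for the retained columns, so Theorem 1 applies to each retained set.

Conversely, adding $D\alpha^0$ to $Y$ does not change $T$. For given tuning parameters and large enough blocks of $\alpha^0$, all fixed points of $T$ therefore solve the penalized equations too. Fixed points at which a retained block is still being shrunk are not covered.

**Remark 2.** Truncating $\hat\sigma_v^2$ at zero replaces $T$ by $\min(T,1)$. This cannot increase the number of stable points. Indeed, if $1$ is stable after truncation, the profile likelihood has a local maximum in $[1,\infty)$.

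## 4. Examples

**Example 1.** Take $m=2$, $n=3$ and $d=2$. Subject sums and differences can be assigned separately, so there are data with

$$W=1+15\alpha_1^2+\tfrac{15}4\alpha_2^2,\qquad B=8\left\{1+\tfrac{15}4(\alpha_1-1)^2+15(\alpha_2-1)^2\right\}.$$

With $t=8\phi$, the minimum of $W+\phi B$ is $F(t)=1+t+15t/(4+t)+15t/(1+4t)$, and

$$2tF'(t)-F(t)=\frac{4(t-1)(4t^2-13t+4)(t^2-7t+1)}{(4+t)^2(1+4t)^2}.$$

There are three stable limits, $\phi=1/8$ and $\phi=(7\pm3\sqrt5)/16$. All have $\hat\sigma_v^2>0$. Since $t^{-1/2}F(t)=8$ at each of them, all three maximize the likelihood globally.

**Example 2.** Consider two multivariate normal samples of equal size, with a common mean and unrestricted covariances. Let $\bar x_1,\bar x_2$ be the sample means. Let $V_1,V_2$ be the sample covariance matrices, with the sample size as divisor, and assume that they are nonsingular.

After the covariances are profiled out, the likelihood of the mean $\alpha$ is a negative power of $W(\alpha)B(\alpha)$. Here $W$ and $B$ are the functions $1+(\alpha-\bar x_k)^{\mathrm T}V_k^{-1}(\alpha-\bar x_k)$, $k=1,2$. Its stationary points correspond to the fixed points of (2) with $m=2$. By Theorem 1, in any dimension, the Behrens–Fisher likelihood has at most $2J-1$ stationary points whenever

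$$(\bar x_1-\bar x_2)^{\mathrm T}(V_1+V_2)^{-1}(\bar x_1-\bar x_2)\le2J .$$

The constant $2J$ cannot be increased.

## 5. Conclusion and Discussion

For balanced data, iterated weighted least squares can have several limits only if the within-subject and between-subject fits disagree by an explicit amount. Under the true model, sampling noise alone can supply that disagreement once $d/n$ passes $c_{m,1}$.

The thresholds are worst-case values over designs, and a particular design may have a unique limit well beyond them. Unequal numbers of visits, and fixed points at which the penalty is active, remain open.

## Appendix

Three classical ideas are used: the link between quadrature and Padé approximation [15], deforming a function through its critical values [16], and describing a measure by interlacing zeros and poles [17]. The main new step is Lemma 2.

### A.1. A Spectral Representation

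For $x\in[0,1]$, put $f_x(t)=t/(1-x+xt)$. Thus $f_0(t)=t$, $f_1(t)=1$ and $f_x(1)=1$.

Fix $a,b>0$ and let $V=a(I-P)+bP$. Let $\mathcal E$ be the orthogonal complement of the column space of $V^{-1/2}D$. Choose an orthonormal basis $E=(E_l)$ of $\mathcal E$ with $E^{\mathrm T}(I-P)E=\operatorname{diag}(x_l)$. Then $x_l\in[0,1]$. Put

$$e=V^{-1/2}Y,\qquad \nu=\sum_l(E_l^{\mathrm T}e)^2\delta_{x_l}.$$

**Lemma 1.** *For $t>0$,*

$$F(t):=\min_\alpha\{W/a+tB/b\}=\int f_x(t)\,\nu(dx). \tag{A.1}$$

*The masses of $\{1\}$, $\{0\}$ and $(0,1)$ are $S_W/a$, $S_B/b$ and $H(a,b)$. At least $n(m-1)-d$ of the $x_l$ equal 1, at least $n-d$ equal 0, and at most $d$ lie in $(0,1)$.*

*Proof.* The value $F(t)$ is the minimum of $r^{\mathrm T}(I-P+tP)r$ subject to $E^{\mathrm T}r=E^{\mathrm T}e$. It therefore equals

$$e^{\mathrm T}E\{E^{\mathrm T}(I-P+P/t)E\}^{-1}E^{\mathrm T}e,$$

which is (A.1).

The eigenspace for $x=1$ is $\mathcal E\cap\operatorname{range}(I-P)$, the residual space of the within-subject regression. It carries mass $S_W/a$ and has dimension $n(m-1)-\operatorname{rank}\{(I-P)D\}$. Likewise, the eigenspace for $x=0$ carries mass $S_B/b$ and has dimension $n-\operatorname{rank}(PD)$.

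Setting $t=1$ shows that the remaining mass is $H(a,b)$. The remaining dimension is $\operatorname{rank}\{(I-P)D\}+\operatorname{rank}(PD)-\operatorname{rank}D\le d$. ∎

Let $\mathcal F$ be the class of functions $F=\int f_x\,d\nu$, where $\nu$ is a finitely supported positive measure with atoms at both 0 and 1. Then $F(0)=\nu\{1\}$ and $F'(\infty)=\nu\{0\}$. Call these two numbers the *end values* of $F$.

Suppose that $\nu$ has $\ell$ interior atoms. Then $F$ has $\ell$ simple negative poles and increases on every real interval free of poles. Also $F(-\infty)=-\infty$ and $F(0)>0$. Its zeros and poles therefore interlace:

$$F(t)=A\prod_{i=1}^K(t+z_i)^{\epsilon_i},\qquad A>0,\quad 0<z_1<\dots<z_K, \tag{A.2}$$

where $K=2\ell+1$ and $\epsilon_i=(-1)^{i-1}$. Conversely, for any such product, the partial fraction expansion of $F(t)/t$ has positive coefficients. Hence $F\in\mathcal F$, with $\ell$ interior atoms.

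Write $L(t)=\log F(t)-\kappa\log t$ and $\Pi(t)=\prod_i(t+z_i)$. Then

$$\Lambda(t):=tL'(t)=\sum_i\frac{\epsilon_it}{t+z_i}-\kappa=(1-\kappa)\frac{N(t)}{\Pi(t)}, \tag{A.3}$$

where $N$ is monic of degree $K$. Let $\operatorname{cr}(F)$ be the number of positive zeros of $N$, counted with multiplicity. Since $N(0)<0$, this number is odd.

**Proof of Proposition 1.** Lemma 1 with $a=b=1$ gives $S\in\mathcal F$. The line $s\mapsto W(\alpha_\phi)+sB(\alpha_\phi)$ lies above $S$ and touches it at $\phi$. Hence $B(\alpha_\phi)=S'(\phi)$ and $W(\alpha_\phi)=S(\phi)-\phi S'(\phi)$.

By (A.1), both are bounded above and away from zero. By concavity, the first is nonincreasing and the second is nondecreasing. So $T$ is continuous and nondecreasing, with range in a compact subset of $(0,\infty)$. This gives monotone convergence. Finally,

$$\phi-T(\phi)=\frac{m\phi S'(\phi)-S(\phi)}{(m-1)S'(\phi)}$$

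has the sign of the derivative of $\phi^{-\kappa}S(\phi)$. By (A.3), it has at most $2d+1$ zeros. A fixed point is stable exactly when this sign changes there from negative to positive. ∎

### A.2. The Extremal Problem

Let $R_J=\sum_{j=0}^{J+1}\omega_jf_{\xi_j}\in\mathcal F$. Near $t=1$ we have $f_x(t)=t\sum_{k\ge0}x^k(1-t)^k$. The $k$th moment of $\mathrm{Beta}(1-\kappa,\kappa)$ is $(1-\kappa)(2-\kappa)\cdots(k-\kappa)/k!$. By the binomial series, the Beta average of $f_x(t)$ is $t^\kappa$. Exactness of the quadrature rule gives

$$R_J(t)=t^\kappa+O\{(t-1)^{2J+2}\}. \tag{A.4}$$

Thus $N(t)=(t-1)^{2J+1}$ for $R_J$.

A *rescaling* of $F$ is a function $AF(\rho t)$ with $A,\rho>0$. Rescaling preserves $\mathcal F$, the ratios $z_{i+1}/z_i$ and the multiplicities of the zeros of $N$. There is exactly one choice of $(A,\rho)$ giving prescribed positive end values.

For $R_J$ and end values $u_W,u_B$, this choice is $A=u_W/\omega_{J+1}$ and $A\rho=u_B/\omega_0$. By (4), the rescaled function takes the value $u_W+u_B+\Psi_J(u_W,u_B)$ at $t=1$.

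**Lemma 2.** *Let $F\in\mathcal F$ have $F(0)=u_W$, $F'(\infty)=u_B$ and $\operatorname{cr}(F)\ge2J+1$. Then*

$$F(1)\ge u_W+u_B+\Psi_J(u_W,u_B),$$

*with equality only if $F$ is a rescaling of $R_J$.*

*Proof.* We minimize the value at 1 and show, by three deformations, that every minimizer is a rescaling of $R_J$.

**Step 1: a minimizer exists.** Let $F$ have $\ell_0$ interior atoms. Choose $M$ larger than $F(1)$ and than every critical value of $t^{-\kappa}F(t)$. Let $\mathcal C$ consist of the functions

$$G(t)=u_W+u_Bt+\sum_{j=1}^{\ell_0}w_jf_{x_j}(t),\qquad w_j\ge0,\quad x_j\in[0,1],$$

such that $G(1)\le F(1)$ and $tG'-\kappa G$ has at least $2J+1$ zeros, with multiplicity, in the set $\{t>0:t^{-\kappa}G(t)\le M\}$. Then $F\in\mathcal C\subset\mathcal F$.

The parameters $(w_j,x_j)$ are bounded. Their convergence implies locally uniform convergence of $G$ on $\mathbb C\setminus(-\infty,0]$. Since $G(t)\ge u_W+u_Bt$, the counted zeros stay in a fixed compact subset of $(0,\infty)$. By Hurwitz's theorem, the set of admissible parameters is closed. Hence $G(1)$ attains its minimum on $\mathcal C$.

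Let $G$ be any minimizer, and use the notation (A.2)–(A.3) for $G$. Let $t_1<\dots<t_r$ be the distinct positive zeros of $N$, with multiplicities $\mu_1,\dots,\mu_r$.

**Step 2: deformations that preserve multiplicities.** A change of $(A,z_1,\dots,z_K)$ gives $L$ the velocity

$$\dot L(t)=\frac{\dot A}A+\sum_i\frac{\epsilon_i\dot z_i}{t+z_i}=\frac{p(t)}{\Pi(t)} . \tag{A.5}$$

Here $p$ can be any polynomial of degree at most $K$.

Regard the equations $L^{(j)}(t_l)=0$, for $1\le j\le\mu_l$ and $1\le l\le r$, as equations in $(A,z,t_1,\dots,t_r)$. Their linearization consists of the quantities

$$\dot L^{(j)}(t_l)\quad(1\le j<\mu_l),\qquad \dot L^{(\mu_l)}(t_l)+L^{(\mu_l+1)}(t_l)\,\dot t_l .$$

It is onto, by Hermite interpolation and because $L^{(\mu_l+1)}(t_l)\ne0$. By the implicit function theorem, every velocity (A.5) satisfying

$$\dot L(t)=\dot L(t_l)+O\{(t-t_l)^{\mu_l}\},\qquad l=1,\dots,r, \tag{A.6}$$

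is realized by a smooth curve of products (A.2) along which the $t_l$ move smoothly and keep their multiplicities.

Rescale each function on the curve to restore the end values of $G$. If $\dot L(0)=\dot L(\infty)=0$, this does not alter the velocity. The rescaled functions have the form required in $\mathcal C$, because their end values and their number of interior atoms are those of $G$.

The derivative of the critical value $L(t_l)$ along the curve is $\dot L(t_l)$. Minimality is therefore contradicted if the velocity of the rescaled curve is negative at 1 and at every $t_l$.

**Step 3: all zeros of $N$ are positive.** Suppose not. Since $\sum_l\mu_l$ and $K$ are both odd, $\sum_l\mu_l\le K-2$. Require

$$\dot L(0)=0,\qquad\dot L(1)=-1,\qquad\dot L(t)=-1+O\{(t-t_l)^{\mu_l}\}\quad(l=1,\dots,r).$$

These are at most $K$ Hermite conditions on $p$, and they are consistent if some $t_l=1$. They have a solution with $\deg p\le K-1$, for which $\dot L(\infty)=0$. Step 2 now contradicts minimality. Hence $N=\prod_l(t-t_l)^{\mu_l}$.

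**Step 4: the zeros coincide.** Define the gaps $\gamma_i=\log(z_{i+1}/z_i)$ for $1\le i<K$. The gaps and the end values determine $G$. We first show that, with the end values held fixed,

$$\partial\log G(t)/\partial\gamma_i>0\qquad\text{for all }t>0. \tag{A.7}$$

We have $\log G(t)=\log G(0)+\sum_j\epsilon_j\log(1+t/z_j)$, and $\sum_j\epsilon_j\log z_j$ is fixed.

- For even $i$, increasing $\gamma_i$ lowers $\log z_1,\dots,\log z_i$ by equal amounts. The derivative is $\sum_{j\le i}\epsilon_jt/(t+z_j)$.
- For odd $i$, it raises $\log z_{i+1},\dots,\log z_K$ by equal amounts. The derivative is $-\sum_{j>i}\epsilon_jt/(t+z_j)$.

Each derivative is a sum of positive differences $t/(t+z_j)-t/(t+z_{j+1})$. This proves (A.7).

Now suppose that $r\ge2$. Let $Q$ be the principal part of $1/\Lambda$ at $t_1$, and take $\dot L=\Lambda Q$. This has the form (A.5), because $NQ$ is a polynomial of degree less than $K$. It satisfies (A.6), with value 1 at $t_1$ and value 0 at the other $t_l$. Comparing residues at $-z_i$ in (A.3) and (A.5) gives

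$$\frac{\dot z_i}{z_i}=-Q(-z_i)=\operatorname*{Res}_{s=t_1}\frac1{\Lambda(s)(s+z_i)} .$$

Therefore

$$\dot\gamma_i=-\frac{z_{i+1}-z_i}{1-\kappa}\ \operatorname*{Res}_{s=t_1}\frac{\prod_{j\ne i,i+1}(s+z_j)}{N(s)} . \tag{A.8}$$

This residue is the coefficient of $s^{-1}$ in the Laurent expansion on the annulus $t_1<|s|<t_2$. On that annulus,

$$\frac{(-1)^{K-\mu_1}}{N(s)}=(s-t_1)^{-\mu_1}\prod_{l\ge2}(t_l-s)^{-\mu_l}.$$

The first factor has a positive coefficient at every power $s^k$ with $k\le-\mu_1$, and no other terms. The remaining product has a positive coefficient at every power with $k\ge0$, and no other terms. So every Laurent coefficient of the right side is positive.

The numerator in (A.8) also has positive coefficients. Thus all the $\dot\gamma_i$ are nonzero and have the same sign. Reverse the curve if necessary, so that they are all negative. Rescaling does not change the gaps, so by (A.7) the rescaled curve has negative velocity at every $t>0$. This contradicts minimality. Hence $N=(t-t_1)^K$.

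**Step 5: $K=2J+1$.** Suppose that $K\ge2J+3$. Hold $t_1$ fixed and impose only the equations $L^{(j)}(t_1)=0$ for $1\le j\le2J$. Their linearization is again onto. The conditions

$$\dot L(0)=0,\qquad\dot L(1)=-1,\qquad\dot L(t)=-1+O\{(t-t_1)^{2J+1}\}$$

number at most $2J+3\le K$, so they can be met with $\deg p\le K-1$. As in Step 2, we obtain nearby functions with the same end values, a smaller value at 1, and $\operatorname{cr}\ge2J$. Since $\operatorname{cr}$ is odd, $\operatorname{cr}\ge2J+1$.

All critical points of these functions are close to $t_1$. Moreover, $t_1$ is the global minimizer of $t^{-\kappa}G(t)$, so $t_1^{-\kappa}G(t_1)\le G(1)<M$. The nearby functions therefore belong to $\mathcal C$, which is a contradiction.

**Step 6: identification.** We now have $G(t_1t)/G(t_1)=t^\kappa+O\{(t-1)^{2J+2}\}$. By (A.4), the difference between this function and $R_J$ has a zero of order at least $2J+2$ at 1. Its numerator has degree at most $2J+1$, so it vanishes identically. Hence $G$ is a rescaling of $R_J$.

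The end values of $G$ are at least $u_W$ and $u_B$, and $\Psi_J$ is increasing. Thus

$$F(1)\ge G(1)\ge u_W+u_B+\Psi_J(u_W,u_B).$$

If equality holds throughout, then $F$ is itself a minimizer, and so it is a rescaling of $R_J$. ∎

**Lemma 3.** *Arbitrarily close to $R_J$, in the parameters (A.2) with $K=2J+1$, there are functions $F$ for which $t^{-\kappa}F(t)$ has exactly $J+1$ local minima.*

*Proof.* For $k=0,\dots,K$, take the divided difference of $L$ at $1,1+s,\dots,1+ks$. These $K+1$ quantities are smooth in $(A,z,s)$. At $s=0$ they are the Taylor coefficients of $L$ at 1, which vanish for $R_J$ by (A.4). Their derivative in $(A,z)$ is invertible there, by (A.5).

By the implicit function theorem, for small $s>0$ there is a nearby $F$ whose $L$ vanishes at $K+1$ distinct points. Rolle's theorem gives $K$ distinct positive zeros of $N$, which must all be simple. They are alternately minima and maxima of $L$, beginning and ending with a minimum. ∎

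### A.3. Proof of Theorem 1

i) The function in (A.1) is $F(t)=S(ta/b)/a$. Suppose that $T$ has at least $2J$ distinct fixed points. Since $\operatorname{cr}(F)$ is odd, $\operatorname{cr}(F)\ge2J+1$. Also $F$ is not a rescaling of $R_J$, which has only one critical point. Lemmas 1 and 2 give $H(a,b)>\Psi_J(S_W/a,S_B/b)$, contrary to (5).

So there are at most $2J-1$ fixed points. Any two stable ones are separated by one that is not stable, so at most $J$ are stable.

ii) Rescale a function from Lemma 3 to have end values $S_W/a$ and $S_B/b$. Let its interior atoms be $x_j$, with masses $w_j$. If the function is close enough to $R_J$, then $\sum_jw_j<\Psi_J(S_W/a,S_B/b)+\eta$.

The ranges of $I-P$ and of $P$ each contain $J+1$ orthonormal vectors. Using them, choose $Y$ and $D$ so that

$$W=S_W+a\sum_{j=1}^J\frac{w_j}{x_j}\alpha_j^2,\qquad B=S_B+b\sum_{j=1}^J\frac{w_j}{1-x_j}(\alpha_j-1)^2 .$$

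In the minimum of $W/a+tB/b$, coordinate $j$ contributes $w_jf_{x_j}(t)$. So (A.1) is the chosen function, and Proposition 1 completes the proof. ∎

### A.4. Proofs of Theorems 2 and 3

From now on, take the true values $a=\sigma_\varepsilon^2$ and $b=\sigma_\varepsilon^2+m\sigma_v^2$. Then $V=\operatorname{Var}(Y)=I_n\otimes\Omega$, where $\Omega$ is the within-subject covariance matrix, and $t=\phi/\phi_0$. Write $u_W=S_W/a$, $u_B=S_B/b$ and $H=H(a,b)$.

**Lemma 4.** *Under (C1)–(C3), for every bounded function $g$ on $[0,1]$,*

$$\int g\,d\nu=\sum_lg(x_l)+o_p(n).$$

*Proof.* The left side is $e^{\mathrm T}\Gamma e$, where $\Gamma=\sum_lg(x_l)E_lE_l^{\mathrm T}$. This matrix has bounded operator norm and annihilates $V^{-1/2}D$.

By (C3), we may replace $e$ by $e_0+\Delta$, where $e_0=V^{-1/2}(Y-EY)$ and $\|\Delta\|^2=o(n)$. The terms containing $\Delta$ are $o_p(n)$. The vector $e_0$ has i.i.d. blocks with mean zero, identity covariance and finite fourth moments. Hence $e_0^{\mathrm T}\Gamma e_0$ has mean $\operatorname{tr}\Gamma$ and variance $O(\operatorname{tr}\Gamma^2)=O(n)$. ∎

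Lemmas 1 and 4 give

$$\frac{u_W}n\ge m-1-c-o_p(1),\qquad\frac{u_B}n\ge1-c-o_p(1),\qquad\frac Hn\le c+o_p(1), \tag{A.9}$$

and $(u_W+u_B+H)/n\le m+o_p(1)$.

Both constructions below use the following calculation. Suppose that, on a group of $n'$ subjects, the column space of $V^{-1/2}D$ is $\mathcal S\otimes\zeta$. Here $\dim\mathcal S=d'$, and $\zeta\in\mathbb R^m$ is a unit vector with $(1_m^{\mathrm T}\zeta)^2/m=x$.

The orthogonal complement is $(\mathcal S^\perp\otimes\mathbb R^m)\oplus(\mathcal S\otimes\zeta^\perp)$. The compression of $1_m1_m^{\mathrm T}/m$ to $\zeta^\perp$ has rank at most one and trace $1-x$. So the eigenvalues $x_l$ of this group have counting measure

$$\{n'(m-1)-d'\}\delta_1+(n'-d')\delta_0+d'\delta_x . \tag{A.10}$$

**Proof of Theorem 2.** Applying Lemma 2 to rescalings of $R_{J+1}$ gives $\Psi_{J+1}>\Psi_J$. Hence $c_{m,J}$ increases strictly.

As $J\to\infty$, the quadrature measures converge weakly to the Beta law, which has no atoms. So $\omega_0,\omega_{J+1}\to0$. By (4), $\Psi_J\to\infty$ at all positive arguments, and therefore $c_{m,J}\to1$.

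i) If $c<c_{m,J}$, then $c<\Psi_J(m-1-c,1-c)$. By (A.9) and homogeneity, $S_W,S_B>0$ and (5) hold with probability tending to one. Apply Theorem 1.

ii) Write $c^*=c_{m,J}$. By (8), the rescaling of $R_J$ with end values $m-1-c^*$ and $1-c^*$ has value $m-c^*$ at 1. By Lemma 3, there is a nearby function for which $t^{-\kappa}F(t)$ has $J+1$ local minima. Multiply it by a constant so that its value at 1 is $m-c$, and call the result $F_0$.

Both $(m-1-c)/(m-c)$ and $(1-c)/(m-c)$ decrease strictly in $c$. If the perturbation is small enough, it follows that

$$F_0(t)=(m-1-c)+(1-c)t+\sum_{j=0}^{J+1}c_jf_{x_j}(t),\qquad c_j>0,\quad\sum_jc_j=c,$$

where $x_0=0$ and $x_{J+1}=1$.

Take no $X$, a scalar $Z$, $\theta\equiv1$ and $U_{ij}=i/n$. Use $d\sim cn$ B-splines of any fixed order with equally spaced knots. Divide $[0,1]$ into intervals $I_j$ of length $c_j/c$. For $i/n\in I_j$, set

$$(Z_{i1},\dots,Z_{im})^{\mathrm T}=\Omega^{1/2}\zeta_j,$$

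where $\zeta_j$ is a unit vector with $(1_m^{\mathrm T}\zeta_j)^2/m=x_j$. The mean $EY$ lies in the column space of $D$, so we may replace $Y$ by $Y-EY$.

Delete the $O(1)$ B-splines whose support is not inside the interior of a single $I_j$. For fixed $t$, this changes $F(t)$ by the squared norm of the projection of $(I-P+tP)^{1/2}e_0$ onto a nonrandom space of bounded dimension. That change is $O_p(1)$.

By the Schoenberg–Whitney theorem [18], consecutive B-splines are linearly independent on an increasing sequence of sites if each is nonzero at its own site. Since $c<1$, every open knot interval contains a design point for large $n$. Assign to each remaining B-spline a point in the first knot interval of its support. The columns belonging to $I_j$ are then independent, and there are $c_jn+o(n)$ of them.

By (A.10) and Lemma 4, $F(t)/n\to F_0(t)$ in probability for each $t>0$. Choose $s_0<\dots<s_{2J+2}$ at which $t^{-\kappa}F_0(t)$ alternately falls and rises strictly. With probability tending to one, $t^{-\kappa}F(t)$ does the same. It then has at least $J+1$ local minima in $(s_0,s_{2J+2})$. All of these have $\phi<1$ if $\phi_0s_{2J+2}\le1$. ∎

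**Proof of Theorem 3.** Put $y=(1-x)/(1-x+xt)\in[0,1]$. Then $f_x=1-y+ty$ and $tf_x'=yf_x$, so

$$tf_x'-\kappa f_x=(1-y)(y-\kappa)+ty(y-\kappa). \tag{A.11}$$

i) The right side of (A.11) lies between $-\kappa-t\kappa^2/4$ and $(1-\kappa)^2/4+t(1-\kappa)$. Integrating over the interior atoms and adding the two end atoms gives

$$tF'-\kappa F\ \ge\ t\left\{(1-\kappa)u_B-\frac{\kappa^2H}4\right\}-\kappa(u_W+H),$$

$$tF'-\kappa F\ \le\ t(1-\kappa)(u_B+H)-\left\{\kappa u_W-\frac{(1-\kappa)^2H}4\right\}.$$

By (A.9), the two expressions in braces, divided by $n$, are at least

$$\frac{4m(m-1)-(2m-1)^2c}{4m^2}-o_p(1)\qquad\text{and}\qquad\frac{4m(m-1)-(m+1)^2c}{4m^2}-o_p(1).$$

Both constants are positive when $c<\bar c_m=4m(m-1)/(2m-1)^2$, because $m+1\le2m-1$. Also $u_W+u_B+H\le nm+o_p(n)$. With probability tending to one, all positive zeros of $tF'-\kappa F$ therefore lie in an interval $[1/C,C]$ that depends only on $(m,c)$.

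ii) Use the same $U_{ij}$, $\theta$ and B-splines as in the proof of Theorem 2. Give every subject the same covariate vector $z\in\mathbb R^m$, a unit vector with $(1_m^{\mathrm T}z)^2/m=1-\kappa/2$. This design does not involve the variance components.

Formula (A.10) applies with $n'=n$, $d'=d-O(1)$ and $\zeta\propto\Omega^{-1/2}z$. Here

$$\frac{x}{1-x}=\phi_0\,\frac{1-\kappa/2}{\kappa/2}.$$

The start $\phi=1$ corresponds to $t=1/\phi_0$, where $y=\kappa/2$. By Lemma 4 and (A.11), $(tF'-\kappa F)/n$ converges there in probability to

$$-\kappa(m-1-c)-\frac{c\kappa}2\left(1-\frac\kappa2\right)+\frac1{\phi_0}\left\{(1-\kappa)(1-c)-\frac{c\kappa^2}4\right\}.$$

For $c>\bar c_m$, all three terms are negative. Hence $T(1)>1$ with probability tending to one. By Proposition 1, the orbit of 1 is then nondecreasing. All later iterates and their limit exceed 1, which means that $\hat\sigma_v^2<0$. ∎
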